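# Uncorrected Multi-Step Q-Learning: Only Geometric Returns Always Converge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many value-based agents learn from multi-step returns generated by earlier policies, with no off-policy correction. Kozuno et al. (2021) proved that one such method, Peng's Q(λ), converges when the behavior policy tracks the greedy policy, and listed the convergence of the $n$-step return as unknown. We settle this question for tabular reinforcement learning with three results. **(i)** An average of uncorrected returns converges on every finite MDP, under all state-wise conservative behavior updates, if and only if its weights are geometric. In particular, truncating Peng's Q(λ) at any depth $n\ge2$ destroys this guarantee for every $\lambda>0$. **(ii)** For every $n\ge2$, the $n$-step return can cycle even under synchronous updates, for every mixing rate in $(0,1)$ and every replay rule that mixes two or more policy ages. **(iii)** This failure persists under arbitrarily slow updates and with a sampled buffer that keeps all its data.

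## 1 Introduction

Multi-step returns are a standard part of deep reinforcement learning (RL). Rainbow (Hessel et al., 2018) and R2D2 (Kapturowski et al., 2019) add up $n$ rewards from a replay buffer and then bootstrap. The rewards come from old policies, and the mismatch is left uncorrected. This works well in experiments, even with very large buffers (Fedus et al., 2020).

For a fixed behavior policy, an uncorrected return converges to a biased fixed point (Rowland et al., 2020). In control, the behavior policy follows the greedy policy, so one may hope that the bias removes itself. Kozuno et al. (2021) proved this for Peng's Q(λ) (Peng and Williams, 1996), when the behavior policy moves toward the greedy policy at a constant rate $\alpha\ge1-\lambda$. For the uncorrected $n$-step return, their Table 1 marks both convergence and convergence to $Q^*$ as unknown. Their theorem also leaves out the truncated λ-returns used in implementations.

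### 1.1 Our Main Work

In Section 3, we express the bias of any uncorrected return through the renewal sequence of its weights. Theorem 1 uses this formula to classify all such returns: geometric weights always converge, and every other choice fails on some MDP. The counterexample refreshes the behavior policy at different states at different times.

In Section 4, we show that the $n$-step return fails without this asynchrony. Theorem 2 answers the question of Kozuno et al. negatively in their own model, and includes an instance with Rainbow's parameters $n=3$, $\gamma=0.99$. Theorem 3 gives a single MDP that defeats every sufficiently slow schedule, even under small evaluation errors.

## 2 Preliminaries

Consider a finite Markov decision process (MDP) with transition kernel $P$, reward $r$ and discount $\gamma\in(0,1)$. Action sets may depend on the state. For a policy $\mu$, let $(\mu Q)(s)=\sum_a\mu(a|s)Q(s,a)$, and let $(\max Q)(s)=\max_aQ(s,a)$. The Bellman operators
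$$T^\mu Q=r+\gamma P\mu Q,\qquad TQ=r+\gamma P\max Q$$
have fixed points $Q^\mu$ and $Q^*$. A policy is *greedy* for $Q$ if it is supported on maximizing actions. All norms are maximum norms.

### 2.1 Uncorrected Returns

Let $w=(w_n)_{n\ge1}$ be a probability distribution. The uncorrected return with weights $w$ and behavior policy $\mu$ is the operator
$$\mathcal N^\mu Q=\sum_{n\ge1}w_n(T^\mu)^{n-1}TQ .$$
The choice $w_n=1$ gives the $n$-step return. The *geometric* weights $w_n=(1-\lambda)\lambda^{n-1}$, $\lambda\in[0,1)$, give Peng's Q(λ).

The operator $\mathcal N^\mu$ is a contraction with modulus $\tilde\gamma=\sum_nw_n\gamma^n$. It preserves each ball around zero of radius at least $\|r\|/(1-\gamma)$, and on such a ball it is Lipschitz in $\mu$. Hence its fixed point, which we write $Q_\mu$, is Lipschitz in $\mu$.

### 2.2 Behavior Policy Updates

Let $\pi_k$ be greedy for $Q_k$, with ties broken arbitrarily. We study
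$$Q_{k+1}=\mathcal N^{\mu_k}Q_k \tag{1}$$
under two rules for $\mu_k$. The *conservative update* is
$$\mu_k(\cdot|s)=(1-\alpha_k(s))\,\mu_{k-1}(\cdot|s)+\alpha_k(s)\,\pi_k(\cdot|s),\qquad \alpha_k(s)\in[0,1]. \tag{2}$$
A schedule is *admissible* if $\sum_k\alpha_k(s)=\infty$ for every $s$. The *replay rule* with age distribution $(p_\ell)_{\ell\ge0}$ is
$$\mu_k=\sum_{\ell\ge0}p_\ell\,\pi_{k-\ell}, \tag{3}$$
where $\pi_{-1},\pi_{-2},\dots$ are arbitrary initial policies.

The model of Kozuno et al. is (2) with $\alpha_k(s)\equiv\alpha$, which is also (3) with $p_\ell=\alpha(1-\alpha)^\ell$. A first-in-first-out buffer corresponds to a uniform $p$ on $\{0,\dots,B-1\}$.

## 3 Characterization of Convergent Returns

### 3.1 Some Additional Notation

The *renewal sequence* of $w$ is defined by
$$\sum_{t\ge0}u_tz^t=\frac1{1-W(z)},\qquad W(z)=\sum_nw_nz^n .$$
Thus $u_t\in[0,1]$ is the probability that a random walk with increments drawn from $w$ visits $t$. Solving for $W$ shows that $u_1=u_2=\cdots$ if and only if $w$ is geometric.

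For a behavior policy $\mu$, define the *greedy gap* $G=\max Q_\mu-\mu Q_\mu\ge0$.

### 3.2 Main Results

**Proposition 1** (Performance difference for uncorrected returns). *For all $w$ and $\mu$,*
$$Q_\mu(s,a)-Q^\mu(s,a)=\mathbb E_\mu\Big[\sum_{t\ge1}u_t\gamma^tG(s_t)\,\Big|\,s_0=s,\ a_0=a\Big]. \tag{4}$$

**Proposition 2.** *Run (1) with an admissible schedule (2) or with a replay rule (3). If $Q_k$ converges, then its limit is $Q^*$ and $\pi_k$ is optimal for all large $k$.*

Both are proved in Appendix A. By Proposition 2, the only question is whether a limit exists.

**Theorem 1** (Characterization). *Let $w$ be any probability distribution on the positive integers.*

1. *If $w$ is geometric, then (1)–(2) converges to $Q^*$ for every finite MDP, initialization and admissible schedule.*
2. *Otherwise, there are a finite MDP and an initial policy $\mu_{-1}$ with the following property. For every $Q_0$ and every $\alpha\in(0,1]$, there is a periodic admissible schedule with $\alpha_k(s)\in\{0,\alpha\}$ under which $Q_k$ does not converge and $\pi_k$ is suboptimal infinitely often.*

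*Proof.* See Appendix B. ∎

Formula (4) explains the second part. If $u_t$ is not constant, two paths of different lengths to the same state receive different estimates, even as $\gamma\to1$. The agent can then be induced to pay a toll that buys nothing. The toll may be tiny, but we place it in a ring of states that store a value almost without loss, and it keeps an error moving around the ring.

**Remark 1** (Comparison with Kozuno et al., 2021). Their theorem treats geometric weights and constant $\alpha\ge1-\lambda$, and gives a rate. Part 1 needs no restriction on admissible steps, but gives no rate and is the easy half. The main contribution is Part 2. It covers every return of bounded length other than the one-step return, and every non-geometric perturbation of geometric weights, however small.

## 4 The $n$-Step Return under Synchronous Updates

In this section $w_n=1$, and the behavior policy changes at the same rate at all states.

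### 4.1 Fixed Replay Rules

**Theorem 2.** *Let $n\ge2$, and let $p$ give positive mass to at least two ages. There is $\gamma_0<1$ such that, for every $\gamma\in[\gamma_0,1)$, some finite MDP has the following property. Run (1) and (3) from $Q_0=0$ with any initial policies. Then $Q_k$ does not converge, and $\pi_k$ is suboptimal for every large $k$.*

*For $n=3$ and the constant rate $\alpha=1/2$, one may take $\gamma_0=0.99$.*

*Proof.* See Appendix C. ∎

For $n=1$, (1) is value iteration. For $\alpha=1$, it is modified policy iteration, which converges from every initialization (see Scherrer et al., 2015). This gives a complete answer in the model of Kozuno et al.

**Corollary 1.** *With a constant rate $\alpha\in(0,1]$, the uncorrected $n$-step return converges on all finite MDPs if and only if $n=1$ or $\alpha=1$.*

**Remark 2** (Replay of whole segments). A buffer mixes whole trajectory segments, whereas (3) mixes policies state by state. In the MDPs of this section, states with more than one action are at least $n$ steps apart. The law of an $n$-step segment from a given pair $(s,a)$ is therefore affine in the policy, and the two kinds of mixing coincide.

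### 4.2 Slow Updates and Sampled Data

The MDP of Theorem 2 depends on the replay rule. This leaves open whether, on a given MDP, small or vanishing steps restore convergence. They need not.

**Theorem 3.** *Let $n\ge2$ and $\gamma^{n+1}\ge1-10^{-18}$. There are a finite MDP and constants $\alpha_*,\varepsilon_*,k_*>0$ with the following property. Let $\|Q_0\|\le1$, let $\mu_{-1}$ be uniform, and use (2) with any state-independent steps $\alpha_k\le\alpha_*$. Allow errors*
$$Q_{k+1}=\mathcal N^{\mu_k}Q_k+\varepsilon_k,\qquad\|\varepsilon_k\|\le\varepsilon_* .$$
*Then, at one fixed state, $\pi_k$ loses at least $1/4000$ in value for every $k\ge k_*$.*

*Proof.* See Appendix D. The constants are not optimized. ∎

The theorem covers the following sampled algorithm. For each pair $(s,a)$, first store $B$ segments of length $n$ that start at $(s,a)$ and follow the uniform policy. At iteration $k$, add one segment that follows $\pi_k$. Then set $Q_{k+1}(s,a)$ to the average of $\sum_{t<n}\gamma^tr_t+\gamma^n(\max Q_k)(s_n)$ over the segments stored for $(s,a)$.

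**Corollary 2.** *On the MDP of Theorem 3 with $\|Q_0\|\le1$, with probability $1-e^{-\Omega(B)}$, this algorithm has a suboptimal greedy policy at every iteration $k\ge k_*$.*

## 5 Related Work

We review three lines of work. The first is the closest to ours.

**Uncorrected returns.** Rowland et al. (2020) study bias, variance and contraction for a fixed behavior policy. Kozuno et al. (2021) analyze Peng's Q(λ) with a moving behavior policy, and Kim and Oh (2026) apply it to offline RL. Han et al. (2026) propose an adaptive truncation rule and give sufficient conditions for contraction. We know of no published characterization of the weights that converge in control.

**Corrected and one-step methods.** Retrace (Munos et al., 2016) removes the bias by cutting traces. One-step Q-learning converges under experience replay (Szlak and Shamir, 2021). Our proof for geometric weights bounds only the downward movement of the iterates, as in the one-sided residual arguments of Tsitsiklis (2002) and Munos et al.

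**Conservative updates and cycles.** The mixture (2) comes from conservative policy iteration (Kakade and Langford, 2002). Efroni et al. (2018) show that soft steps toward a multi-step greedy policy need not improve it. Williams and Baird (1993) give cycles for asynchronous policy iteration, which rely on stale values. In our examples all values are updated together, and only the behavior policy lags. The planar oscillator in Appendix D is a best-response cycle of the kind studied by Shapley (1964) and Gaunersdorfer and Hofbauer (1995).

## 6 Conclusion

Peng's Q(λ) is the only uncorrected return that converges under all admissible conservative updates. The $n$-step return can also fail under the usual synchronous replay rules. We have not classified general weights under synchronous updates, nor determined the smallest discount at which failure occurs. Our positive result concerns state-wise mixing and does not cover replay of whole segments.

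## Appendix A: Preliminaries for the Proofs

### A.1 Proof of Proposition 1

We expand the resolvent of the multi-step operator, a technique used for on-policy λ-returns by Yang et al. (2022). Let $\mathbf B=\gamma P\mu$. Since $TQ_\mu=T^\mu Q_\mu+\gamma PG$,
$$(T^\mu)^{n-1}TQ_\mu=Q^\mu+\mathbf B^n(Q_\mu-Q^\mu)+\mathbf B^{n-1}\gamma PG .$$
Averaging over $n$ gives
$$(I-W(\mathbf B))(Q_\mu-Q^\mu)=\sum_nw_n\mathbf B^{n-1}\gamma PG .$$
Now $\|\mathbf B\|<1$ and $W(z)/(1-W(z))=\sum_{t\ge1}u_tz^t$. Hence $Q_\mu-Q^\mu=\sum_{t\ge1}u_t\mathbf B^{t-1}\gamma PG$, which is (4). ∎

### A.2 Proof of Proposition 2

Suppose $Q_k\to\bar Q$. For large $k$, $\pi_k$ is greedy for $\bar Q$. Under either rule, the mass that $\mu_k$ puts outside the maximizers of $\bar Q$ therefore tends to zero. So any limit point $\mu$ of $(\mu_k)$ satisfies $T^\mu\bar Q=T\bar Q$.

Passing to the limit in (1) gives $\bar Q=\sum_nw_n(T^\mu)^n\bar Q$, whose only solution is $Q^\mu$. Thus $T\bar Q=\bar Q$, so $\bar Q=Q^*$, and $\pi_k$ is eventually greedy for $Q^*$. ∎

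### A.3 Conventions for the Counterexamples

We work with costs $c=-r$, so greedy actions minimize $-Q$. A *decision state* has more than one action. To *terminate* is to enter an absorbing state of zero cost. A *path of $\ell$ steps* passes through $\ell-1$ new states, each with one action and zero cost.

Fix $\mu$, and let $C^\mu(s)$ be its true discounted cost. For $t\ge1$ define
$$J_t(s)=C^\mu(s)-\mathbb E_\mu\Big[\sum_{j\ge0}u_{t+j}\gamma^jG(s_j)\,\Big|\,s_0=s\Big],\qquad q_t=c+\gamma PJ_t .$$

**Lemma 1.** *If $c\ge0$, then $q_1=-Q_\mu$, $G=\mu q_1-\min q_1$, and*
$$J_t=\mu q_{t+1}-u_tG,\qquad 0\le J_t\le C^\mu . \tag{5}$$
*A path of $\ell$ steps from $(s,a)$ to $s'$, taken with probability $\omega$, contributes $\omega\gamma^\ell J_{t+\ell-1}(s')$ to $q_t(s,a)$.*

*Proof.* The identity $q_1=-Q_\mu$ is (4). The recursion follows by separating the term $j=0$. It gives the claim about paths, since $G=0$ at states with one action. The upper bound holds because $G\ge0$.

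For the lower bound, add a new state with a free path of $t$ steps to $s$. This leaves $Q_\mu$ unchanged on the old states, and at the new state $-Q_\mu=\gamma^tJ_t(s)$. Finally $Q_\mu\le0$, because $\mathcal N^\mu$ preserves nonpositive functions. ∎

## Appendix B: Proof of Theorem 1

### B.1 Geometric Weights

Here $\mathcal N^\mu Q=(1-\lambda)TQ+\lambda T^\mu\mathcal N^\mu Q$. For $D_k=Q_{k+1}-Q_k$ and $k\ge1$, this gives
$$D_k=\gamma P\big[(1-\lambda)(\max Q_k-\max Q_{k-1})+\lambda\mu_kD_k+\lambda(\mu_k-\mu_{k-1})Q_k\big].$$
The last term is nonnegative by (2). Let $d_k$ be the norm of the negative part of $D_k$. Then $d_k\le\gamma(1-\lambda)d_{k-1}+\gamma\lambda d_k$, that is, $d_k\le\tilde\gamma d_{k-1}$.

Hence $\sum_kd_k<\infty$. The sequence $Q_k+\sum_{j<k}d_j$ is nondecreasing and bounded, so $Q_k$ converges. Proposition 2 identifies the limit.

### B.2 Non-Geometric Weights

**Step 1: Construct the MDP.**

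Choose $\tau,\tau'\ge1$ with $\kappa:=u_{\tau'}-u_\tau\in(0,1]$. Note that $u_1=w_1<1$. Set
$$\xi=\kappa/100,\qquad\rho=1-\xi,\qquad\epsilon=(1-u_1)\xi/2,$$
and fix $K\ge2$ with $2\rho^{K-1}\le\xi$. Let $\gamma=1-\eta^2$, where $\eta>0$ is chosen last. For each $i\in\mathbb Z_{2K}$ there are four states:

| State | Action | Cost | Transition |
|---|---|---|---|
| $y_i$ | wait | $0$ | stay w.p. $1-\epsilon$; go to $y_{i-1}$ w.p. $\epsilon\rho$; otherwise terminate |
| $y_i$ | exit | $1$ | go to $h_i$ |
| $h_i$ | (single) | $0$ | stay w.p. $1-\eta$; otherwise go to $x_i$ |
| $x_i$ | free | $0$ | path of $\tau$ steps to $z_i$ |
| $x_i$ | toll | $\kappa/4$ | path of $\tau'$ steps to $z_i$ |
| $z_i$ | stop | $1/2$ | terminate |
| $z_i$ | probe | $0$ | go to $y_{i+K}$ |

The optimal cost is zero everywhere, so *exit* is suboptimal.

In Steps 2–4, $\mu$ plays *stop* at every $z_i$, so $0\le J_t\le C^\mu\le2$. "Greedy" refers to $Q_\mu$. The symbol $o(1)$ denotes a quantity that vanishes as $\eta\to0$, uniformly in $t$, $i$ and $\mu$.

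**Step 2: Evaluate the exits.**

Let $g_i=G(z_i)=(\tfrac12-\gamma J_1(y_{i+K}))_+$. By Lemma 1, $J_t(z_i)=\tfrac12-u_tg_i$. Hence
$$q_t(x_i,\text{free})=\tfrac12-u_{t+\tau-1}g_i+o(1),\qquad q_t(x_i,\text{toll})=\tfrac\kappa4+\tfrac12-u_{t+\tau'-1}g_i+o(1).$$
In particular,
$$q_1(x_i,\text{free})-q_1(x_i,\text{toll})=\kappa(g_i-\tfrac14)+o(1). \tag{6}$$

Let $\bar u=1/\sum_nnw_n\in[0,1]$, and let $d$ be the greatest common divisor of the support of $w$. The renewal theorem (Erdős et al., 1949) states that $u_t-d\bar u\,\mathbf 1[d\mid t]\to0$, including when $\bar u=0$. Consequently
$$\sum_{j\ge1}\eta(1-\eta)^{j-1}\gamma^ju_{t+j}=\bar u+o(1).$$
Unrolling (5) at $h_i$ gives $J_t(h_i)=\sum_{j\ge1}\eta(1-\eta)^{j-1}\gamma^jJ_{t+j}(x_i)$. Put $E_i=q_1(y_i,\text{exit})\in[1,2]$. Applying (5) at $x_i$, we obtain $q_t(y_i,\text{exit})=E_i+o(1)$ and
$$E_i=\tfrac32+\tfrac\kappa4\,\mu(\text{toll}|x_i)-\bar u\,\big(g_i+G(x_i)\big)+o(1). \tag{7}$$

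**Step 3: Analyze the state $y_i$.**

Let $S_t=\rho J_t(y_{i-1})$ and $m=\mu(\text{exit}|y_i)$. For small $\eta$ we claim:

- **(a)** If $S_t\ge E_i+\kappa/5$ for all $t$, then *exit* is strictly greedy.
- **(b)** If $S_t\le E_i-1/2$ for all $t$, then *wait* is strictly greedy.
- **(c)** If $m=1$, then $J_t(y_i)\ge E_i-\xi-o(1)$ for all $t$.

Put $f_t=q_t(y_i,\text{wait})-E_i$. By Lemma 1,
$$f_t=(1-\epsilon)(J_t(y_i)-E_i)+\epsilon(S_t-E_i)+o(1),$$
$$J_t(y_i)-E_i=(1-m)f_{t+1}-u_tG(y_i)+o(1).$$

For (a), suppose $f_1\le0$, and let $f=\inf_tf_t\le0$. Then $G(y_i)=-mf_1\le-mf$, so $J_t(y_i)-E_i\ge f-o(1)$. The first equation gives $\epsilon f\ge\epsilon\kappa/5-o(1)>0$, a contradiction.

For (b), suppose $f_1\ge0$, and let $f=\sup_tf_t\ge0$. Then $J_t(y_i)-E_i\le f+o(1)$. So $\epsilon f\le-\epsilon/2+o(1)<0$, a contradiction.

For (c), $G(y_i)=(-f_1)_+\le u_1G(y_i)+2\epsilon+o(1)$. Hence $G(y_i)\le\xi+o(1)$, and the second equation gives the claim.

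**Step 4: Find a closed loop of greedy moves.**

For $j\in\mathbb Z_{2K}$, define a deterministic policy $\nu_j$. It exits at $y_j$ and waits at every other $y_i$. It plays *toll* at $x_{j-K+1},\dots,x_j$ and *free* at $x_{j+1},\dots,x_{j+K}$. It stops at every $z_i$.

We pass from $\nu_0$ to $\nu_1$ in four moves, each a line segment in policy space. We show that the target action of each move is strictly greedy along the whole segment.

Throughout these moves only $y_0$ and $y_1$ can exit. So $C^\mu(y_i)\le2\rho^{i-1}\le\xi$ for $K\le i\le2K-1$. It follows that $g_0,g_1\in[\frac12-\xi,\frac12]$. By (6), *toll* is strictly greedy at $x_0$ and $x_1$.

1. *Change $y_1$ to exit.* Here $x_0$ plays its greedy action *toll*, so $G(x_0)=0$, while $x_1$ plays *free*. By (7), $E_0-E_1\ge\kappa/4-\xi-o(1)$. By (c),
$$\rho J_t(y_0)\ge E_0-3\xi-o(1)\ge E_1+\kappa/4-4\xi-o(1)\ge E_1+\kappa/5 .$$
So (a) applies.
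2. *Change $y_0$ to wait.* We have $\rho J_t(y_{2K-1})\le\xi\le E_0-\frac12$, so (b) applies.
3. *Change $x_1$ to toll.* This action is strictly greedy, as shown above.
4. *Change $x_{K+1}$ to free, and refresh $z_{K+1}$.* The probe at $z_{K+1}$ leads to $y_1$, and $\gamma J_1(y_1)>\frac12$ by (c). So *stop* is strictly greedy there and $g_{K+1}=0$. By (6), *free* is strictly greedy at $x_{K+1}$.

Fix $\eta$ small enough for all these claims. By rotational symmetry, the same moves lead from $\nu_j$ to $\nu_{j+1}$. The resulting $8K$ moves form a closed loop that refreshes every decision state.

**Step 5: Construct the schedule.**

By compactness and the continuity of $Q_\mu$, there is $\delta>0$ with the following property. If $\mu$ is within $\delta$ of the segment of a move and $\|Q-Q_\mu\|\le\delta$, then the target actions of that move are the unique greedy actions for $Q$.

Choose $R\ge1$ with $(1-\alpha)^R\le\delta$. The iterates are bounded, so there is also $H$ such that any $H$ iterations with a frozen policy $\mu$ bring $Q_k$ within $\delta$ of $Q_\mu$.

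Start from $\mu_{-1}=\nu_0$, and perform the moves cyclically. Each move consists of $R$ rounds. A round has $H$ iterations with step zero, followed by one iteration with step $\alpha$ at the states of the move. States with one action always receive step $\alpha$, which has no effect.

By induction, at every state outside the current move, the behavior policy is within $\delta$ of its prescribed action. So each update goes toward the target, and $R$ updates bring the moved state within $\delta$ of it.

The schedule is periodic and admissible, and *exit* is greedy infinitely often. By Proposition 2, $Q_k$ does not converge. ∎

## Appendix C: Proof of Theorem 2

The MDP consists of ladders with several tracks, where changing track has a cost. A greedy trajectory changes track at most once. A trajectory that mixes old greedy policies pays at every level, which amplifies the signal that selects the track.

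**Step 1: Choose the parameters.**

For a prime $K$ and $a\in\mathbb Z_K$, let
$$m(a)=\sum_{\ell\equiv a}p_\ell,\qquad g(a)=m(a)(1-m(a)).$$
Let $\ell\ne\ell'$ be two ages of positive mass. For large $K$ we have $g(\ell)\ge p_\ell p_{\ell'}>1/K\ge\min g$. So we can fix a prime $K$ for which $g$ is not constant.

Let $F$ be the set of minimizers of $g$. Since $K$ is prime, no nonzero shift preserves $F$. Hence
$$\Delta:=2\min_{y\ne0}\sum_{a\in F}\big(g(a+y)-g(a)\big)>0 .$$
Choose an integer $L$ and $\gamma_0<1$ such that
$$L\Delta\gamma_0^{\,n(L+1)+1}>\min(|F|,2). \tag{8}$$

For $n=3$ and $\alpha=1/2$, take $K=3$. Then $m=(4,2,1)/7$, $g=(12,10,6)/49$, $|F|=1$ and $\Delta=8/49$. With $L=9$ and $\gamma_0=0.99$, the left side of (8) exceeds $1.07$.

Let $\gamma\ge\gamma_0$. Choose $\xi\in(0,1)$ and $1\ge\delta_0>\dots>\delta_{L-1}>0$ with
$$\xi L\Delta\gamma^{n(L+1)+1}>D:=\min(|F|,2)+\delta_0 . \tag{9}$$
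For $j,a,b\in\mathbb Z_K$ and $0\le h<L$, define
$$f_j(a)=\mathbf 1[j-L-2-a\in F],\qquad d_{j,h}(b,a)=\mathbf 1[a\ne b]\,\big(\delta_h+f_j(a)+f_j(b)\big),$$
and put $d_{j,L}=0$. Each $d_{j,h}$ satisfies the triangle inequality and is at most $D\le3$. Off the diagonal it is strictly decreasing in $h$.

**Step 2: Construct the MDP.**

The decision states are $(j,h,b)$, with ladder $j\in\mathbb Z_K$, height $0\le h\le L$ and track $b\in\mathbb Z_K$. The states $(j,L,b)$ are merged into one entry state $e_j$. Action $a\in\mathbb Z_K$ costs $\gamma^{nh}d_{j,h}(b,a)$ and acts as follows.

- If $h\ge1$, it follows a path of $n$ steps to $(j,h-1,a)$.
- If $h=0$, then with probability $\xi$ it follows a path of $n+1$ steps to $e_a$. Otherwise it enters a finite chain $\Gamma_a$ of one-action states, with costs $c_1^a,c_2^a,\dots$, and then terminates.

The chains only start the oscillation. To specify them, unroll (1) into single backups. Put $q^{(0)}=0$ and $q^{(t+1)}=c+\gamma Px_t$, where
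$$x_t=\min q^{(t)}\ \text{ if }n\mid t,\qquad x_t=\mu_{\lfloor t/n\rfloor}q^{(t)}\ \text{ otherwise.}$$
Then $q^{(nk)}=-Q_k$. The chain $\Gamma_a$ contributes $\Lambda_t(a)=(1-\xi)\sum_{i=1}^{t-1}\gamma^ic_i^a$ to $q^{(t)}((j,0,b),a)$.

Let $C=3/(1-\gamma)$, and let $k_0\ge L+4$ be chosen in Step 4. Choose the chain costs, which take both signs, so that
$$\Lambda_t(a)=\begin{cases}C+4&\text{if }t=nk,\ 2\le k\le k_0,\ a\not\equiv k,\\0&\text{otherwise.}\end{cases}$$
Each chain has total discounted cost zero. So the optimal cost at each decision state is zero, attained by never changing track.

Outside the chains, $0\le x_t\le C$ for all $t$. This follows by induction: $\Lambda_t$ is nonnegative, it vanishes when $n\nmid t$, and it vanishes for at least one action when $n\mid t$.

For $k\ge2$ let
$$S_k(a)=\xi\gamma^{n+1}x_{nk-n-1}(e_a)+\Lambda_{nk}(a).$$
Reading actions modulo $K$, call $k$ *good* if $S_k(a)-S_k(k)>D$ for all $a\not\equiv k$. Every $k\in\{2,\dots,k_0\}$ is good, since the difference is at least $4$.

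**Step 3: Identify the greedy actions.**

Let $\tau$ be good. We claim that, at iteration $\tau+h$, action $\tau$ is uniquely greedy at every state of height $h$, and
$$x_{n(\tau+h)}(j,h,b)=\gamma^{nh}\big[d_{j,h}(b,\tau)+S_\tau(\tau)\big].$$
At height $0$, action $a$ has value $d_{j,0}(b,a)+S_\tau(a)$, so the claim follows from goodness. At height $h\ge1$, by induction, action $a$ has value
$$\gamma^{nh}\big[d_{j,h}(b,a)+d_{j,h-1}(a,\tau)+S_\tau(\tau)\big].$$
For $a\not\equiv\tau$, the sum of the first two terms strictly exceeds $d_{j,h}(b,a)+d_{j,h}(a,\tau)\ge d_{j,h}(b,\tau)$. This proves the claim.

**Step 4: Show that every later index is good.**

Let $k>k_0$, and suppose $2,\dots,k-1$ are good. Put $t=nk-n-1$. Since $n\ge2$, this is not a multiple of $n$. Unrolling $x_t(e_j)$ down ladder $j$ therefore uses the behavior policy at every height, namely $\mu_{k-2-L+h}$ at height $h$.

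By Step 3, its component of age $\ell$ plays $k-2-L-\ell$ whenever this number is at least $2$. Thus, at each decision state on the way, the law of the action is within total variation
$$\zeta=\sum_{\ell>k_0-L-4}p_\ell$$
of the fixed law $\nu(a)=m(k-L-2-a)$. Let $A,A'$ be independent with law $\nu$. Then
$$x_t(e_j)=\gamma^{nL}\Big[\sum_{h<L}\mathbb E\,d_{j,h}(A,A')+\xi\gamma^{n+1}\,\mathbb E\,x_{t-nL-n-1}(e_A)\Big]+O(\zeta),$$
with an implied constant independent of $k$ and $k_0$. The second term in the brackets does not depend on $j$, and
$$\mathbb E\,d_{j,h}(A,A')=\delta_h\Pr(A\ne A')+2\sum_{a\in F}g(a+k-j).$$
For $j\not\equiv k$ we obtain
$$S_k(j)-S_k(k)\ge\xi L\Delta\gamma^{n(L+1)+1}-O(\zeta).$$
By (9), this exceeds $D$ once $k_0$ is large. Fix such a $k_0$. Then every $k\ge2$ is good.

**Step 5: Put the results together.**

For $k\ge L+2$, the policy $\pi_k$ plays $k-h$ at height $h$. From any entry it changes track at every level, so its cost is positive and it is suboptimal. By Proposition 2, $Q_k$ does not converge. ∎

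## Appendix D: Proofs of Theorem 3 and Corollary 2

### D.1 Proof of Theorem 3

For the $n$-step return, $u_t=\mathbf 1[n\mid t]$, so $J_t$ has period $n$. Write
$$X=J_n=\min q_1,\qquad Y=J_1=\mu q_2 .$$
A *short link of weight $\omega$* is a path of $n$ steps taken with probability $\omega\gamma^{-n}$. A *long link of weight $\omega$* is a path of $n+1$ steps taken with probability $\omega\gamma^{-n-1}$. The remaining probability terminates. By Lemma 1:

- a short link to $s'$ contributes $\omega X(s')$ to $q_1$ and $\omega Y(s')$ to $q_2$;
- a long link to $s'$ contributes $\omega Y(s')$ to $q_1$ and $\omega J_2(s')$ to $q_2$.

**Step 1: Construct the MDP.**

Let $\theta=10^{-6}$. The decision states are $o_1,o_2,z_+,z_-$ and $s_\star$. Define weight vectors on $(o_1,o_2,z_+)$ by
$$\ell_{1,+}=(0,8,0),\quad\ell_{1,-}=(4,0,1),\quad\ell_{2,+}=(0,0,3),\quad\ell_{2,-}=(8,4,0).$$

- At $o_i$, action $a\in\{+,-\}$ is free and has long links with weights $\theta\ell_{i,a}$. Action $+$ also has a short link of weight $1/2$ to $z_+$.
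- At $z_b$, action $a\in\{+,-\}$ costs $\theta^3\mathbf 1[a\ne b]$. It has a short link of weight $1-2\theta^3$ to $z_a$, and long links with weights $\theta^5\ell_{1,a}$.
- At $s_\star$, action *go* is free and has a long link of weight $1/2$ to $z_+$. Action *quit* costs $1/4000$ and terminates.

List action $+$ three times at $o_1$, and action $-$ three times at $o_2$. We identify these copies below.

For each action the weights sum to at most $1-\theta^3\le\gamma^{n+1}$, so the probabilities are valid. The cost plus the weights is at most $1$, so $0\le J_t\le C^\mu\le1$ at decision states. The optimal cost is zero everywhere.

Let $m_i=\mu(+|o_i)$, and define
$$v=M\begin{pmatrix}2m_1-1\\2m_2-1\end{pmatrix},\qquad M=\begin{pmatrix}1&-2\\2&1\end{pmatrix}.$$
Call $\mu$ *active* if both switching probabilities, $\mu(+|z_-)$ and $\mu(-|z_+)$, are at least $1/540$. The uniform policy has $v=(3/2,1/2)$ and switching probabilities $1/2$.

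**Step 2: Identify the greedy actions for an active policy.**

Let $\mu$ be active. We show that the following actions are greedy for $Q_\mu$, with margin at least $\theta^6$:
$$\text{quit at }s_\star;\qquad \operatorname{sign}v_i\text{ at }o_i\text{ if }|v_i|\ge\tfrac15;\qquad\operatorname{sign}v_1\text{ at }z_\pm\text{ if }|v_1|\ge\tfrac15 . \tag{10}$$

From $Y=\mu q_2$ we have
$$\min_bY(z_b)\ge\theta^3/540+(1-2\theta^3)\min_bY(z_b).$$
So $\Phi:=Y(z_+)\ge1/1080$, and $q_1(s_\star,\text{go})=\Phi/2\ge1/2160$. This proves the claim at $s_\star$.

Let $R_{i,a}=\langle\ell_{i,a},Y\rangle$. Since $0\le Y(o_i)-m_i\Phi/2\le12\theta$,
$$|R_{i,-}-R_{i,+}-\Phi v_i|\le144\theta .$$
If $|v_i|\ge1/5$, then $\Phi|v_i|>185\theta$. So $R_{i,-}-R_{i,+}$ has the sign of $v_i$ and magnitude at least $3\theta$.

The values $X(z_\pm)$ are the unique solution of the contraction equation
$$X(z_b)=\min_a\big\{\theta^3\mathbf 1[a\ne b]+U_a\big\},\qquad U_a=(1-2\theta^3)X(z_a)+\theta^5R_{1,a}. \tag{11}$$
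Taking $a=b$ shows $X(z_b)\le4\theta^2$. The claim at $o_i$ now follows from
$$q_1(o_i,-)-q_1(o_i,+)=\theta(R_{i,-}-R_{i,+})-X(z_+)/2 .$$

If $v_1\ge1/5$, substitute $X(z_+)=\theta^2R_{1,+}/2$ and $X(z_-)=X(z_+)+\theta^3$ in (11). This gives $U_+=X(z_+)$ and $U_--U_+\ge\theta^3+\theta^6$. So these values solve (11), and action $+$ wins at both states by at least $\theta^6$. The case $v_1\le-1/5$ is symmetric.

**Step 3: Track the fixed point.**

Let $C'$ be a Lipschitz constant of $\mu\mapsto Q_\mu$. Then
$$\|Q_{k+1}-Q_{\mu_k}\|\le\gamma^n\big(\|Q_k-Q_{\mu_{k-1}}\|+C'\alpha_*\big)+\varepsilon_* .$$
Choose $k_*$ large, and then $\alpha_*,\varepsilon_*$ small with $k_*\alpha_*\le1/20$, so that $\|Q_k-Q_{\mu_{k-1}}\|<\theta^6/2$ for all $k\ge k_*$. From then on, $\pi_k$ obeys (10) whenever $\mu_{k-1}$ is active.

Before iteration $k_*$, each probability moves by at most $1/20$. So $\mu_{k_*-1}$ has switching probabilities at least $2/5$, and satisfies
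$$v_1\ge1,\qquad v_2\ge-\tfrac15 . \tag{12}$$

**Step 4: Follow one quarter turn.**

While the policy is active, the update is $v\leftarrow(1-\alpha_k)v+\alpha_kM\sigma$. Here $\sigma\in[-1,1]^2$, and $\sigma_i=\operatorname{sign}v_i$ whenever $|v_i|\ge1/5$.

A *quarter* starts from (12) and ends when first $v_1\le1/5$. Let $\Pi$ be the product of the factors $1-\alpha_k$ since its start. During the quarter $\sigma_1=1$, so $M\sigma=(1-2\sigma_2,\,2+\sigma_2)$. Its first coordinate is at least $-1$, its second is at least $1$, and their sum is at least $2$. Therefore
$$v_1+1\ge2\Pi,\qquad1-v_2\le\tfrac65\Pi,\qquad2-v_1-v_2\le\tfrac65\Pi . \tag{13}$$

If the quarter ends, the first inequality gives $\Pi\le3/5$. The third then gives $v_2\ge2-\frac15-\frac{18}{25}>1$. So (12) holds in the rotated coordinates $(v_2,-v_1)$. This rotation commutes with $M$ and with the sign rule, so the next quarter obeys the same analysis.

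We also claim $\Pi\ge1/6$ throughout a quarter. Let $\Pi'$ be the first value of $\Pi$ that is at most $2/3$, if there is one. Then $\Pi'\ge\frac{19}{20}\cdot\frac23$. From that time on, (13) gives $v_2\ge1/5$, so $\sigma_2=1$ and $v_1+1\le4\Pi/\Pi'$. As long as $v_1>1/5$, this forces $\Pi>0.3\,\Pi'\ge0.19$. One more step leaves $\Pi>0.18>1/6$.

**Step 5: Show that the policy stays active.**

We argue by induction on $k$, numbering the quarters from $0$. In quarters $0,4,8,\dots$ we have $v_1>1/5$. By (10), $\mu(+|z_-)$ does not decrease during such a quarter, and it is at least $1-\Pi\ge2/5$ at its end. The same holds for $\mu(-|z_+)$ in quarters $2,6,10,\dots$.

In any other quarter, each switching probability shrinks by a factor of at most $6$. Both start at $2/5$ or more, so both stay at least $\frac25\cdot6^{-3}=1/540$. This also holds if some quarter never ends.

Hence the policy is always active, and $\pi_k$ quits at $s_\star$ for every $k\ge k_*$. ∎

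### D.2 Proof of Corollary 2

Define $\mu_k$ by (2) with uniform $\mu_{-1}$ and $\alpha_k=1/(B+k+1)$. It is the average of the $N=B+k+1$ policies that generated the segments stored for each pair. By Remark 2, the segment law under $\mu_k$ is the average of their segment laws.

For each pair and each possible segment, the count minus the sum of its conditional probabilities is a martingale with increments bounded by $1$. By the Azuma–Hoeffding inequality, its magnitude exceeds $\delta N$ with probability at most $2e^{-\delta^2N/2}$.

There are finitely many possible segments, and all targets are uniformly bounded. Fix $\delta$ small, and take a union bound over pairs, segments and $N>B$. With probability $1-e^{-\Omega(B)}$, we obtain $\|Q_{k+1}-\mathcal N^{\mu_k}Q_k\|\le\varepsilon_*$ for all $k$. For $B\ge1/\alpha_*$, Theorem 3 applies on this event. ∎
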